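\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cSb}{\overline{\mathcal{S}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{A short consistency proof for quantile-based clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the theorem of Hennig, Viroli and Anderlucci that $K$-quantiles clustering is strongly consistent. An elementary bound on the asymmetric Laplace density extends the loss continuously to a compact box of parameters. On this box, an argument in the style of Wald gives the convergence of the estimators and of the optimal values together, using only the ordinary strong law of large numbers and monotone convergence. The proof needs no preliminary bound on the estimators, no uniform law of large numbers and no induction over the number of clusters. Uniqueness of the population optimum is assumed for $K$ clusters only. The companion theorem on well separated mixtures also receives a short proof.
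\end{abstract}

\section{Introduction}

In this paper we give a short proof that $K$-quantiles clustering is strongly consistent. The proof is self-contained and covers the most general version of the method, in which every variable has its own skewness and scale parameter.

$K$-quantiles clustering was proposed by \citet{HVA19} as a relative of $K$-means for skew clusters. It replaces the squared Euclidean distance by a weighted sum of asymmetric absolute deviations, and estimates the weights and asymmetries along with the cluster locations. Their Theorem~1 states that the estimated parameters and the optimal value converge almost surely to their population versions. It assumes a finite first moment and a unique population optimum for each number of clusters up to $K$.

Their proof, the only one of which we are aware, adapts that of \citet{Pollard81} for $K$-means; \citet{BHV24} follow the same principle for a quantile-based classifier. Most of the work goes into confining the estimators to a compact set. This is done first for the skewness and scale parameters, then for one cluster location, and then for the other locations, through a tail estimate and a comparison with the problem for $K-1$ clusters. A uniform law of large numbers and the continuity of the population criterion complete the argument.

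All of these steps can be dispensed with. We allow the estimators to approach any degenerate value, and observe that the loss still has a limit there. A degenerate optimum would leave one cluster location free to be put anywhere, which uniqueness forbids. The tools are classical. Applying the strong law to local infima of the loss is the method of \citet{Wald49}, and its use on a compactified parameter space goes back at least to \citet{KW56}; see \citet[Section 5.2.1]{vdV98} and \citet{Chen17}. That a superfluous location contradicts uniqueness was noted by \citet{Pollard81} and also used by \citet{HVA19}. Our contribution is the reduction of the $K$-quantiles problem to these ideas by means of one inequality, (\ref{eq:key}) below.

Section \ref{smethod} recalls the method. In Section \ref{sbox} its loss is extended to a compact parameter space. Section \ref{scons} contains the consistency theorem, followed by the second theorem of \citet{HVA19}, which concerns well separated mixtures. Section \ref{sconc} has some closing remarks, and all proofs are in the Appendix.

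\section{$K$-quantiles clustering and the asymmetric Laplace density}\label{smethod}

For $x,\xi\in\R$ and $\theta\in(0,1)$, the quantile discrepancy is the continuous function
\[
\Q(x,\theta,\xi)=\max\{\theta(x-\xi),\,(1-\theta)(\xi-x)\}.
\]
Fix the dimension $p$, the number of clusters $K$ and a constant $\lambda^+\in(0,\infty)$. As in \citet[Section 4]{HVA19}, the parameter $\eta=(\btheta,\tilde\bxi,\blambda)$ ranges over
\[
\cS=(0,1)^p\times(\R^p)^K\times(0,\lambda^+]^p .
\]
The members of $\tilde\bxi=(\bxi_1,\ldots,\bxi_K)$ are called barycenters. The loss at $\x\in\R^p$ is
\begin{equation}\label{eq:loss}
U(\eta,\x)=\min_{1\le k\le K}\sum_{j=1}^p\lambda_j\Q(x_j,\theta_j,\xi_{kj})-\sum_{j=1}^p\log\{\lambda_j\theta_j(1-\theta_j)\},
\end{equation}
and $\x$ is assigned to a cluster $k=\gamma_\eta(\x)$ at which the minimum is attained. For data $\tilde\x_n=(\x_1,\ldots,\x_n)$ and a distribution $P$ on $\R^p$, put
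\[
V_{n,K}(\eta,\tilde\x_n)=\frac1n\sum_{i=1}^nU(\eta,\x_i),\qquad
V_K(\eta,P)=\int U(\eta,\x)\,dP(\x).
\]
Let $T_{n,K}(\tilde\x_n)$ and $T_K(P)$ denote arbitrary minimizers of these two functions over $\cS$, and $S_{n,K}$ and $S_K$ the minimum values.

The loss has a likelihood form. With the asymmetric Laplace density
\[
f(x;\theta,\xi,\lambda)=c\,e^{-\lambda\Q(x,\theta,\xi)},\qquad c=\lambda\theta(1-\theta),
\]
equation (\ref{eq:loss}) reads
\begin{equation}\label{eq:lik}
U(\eta,\x)=-\log\max_{1\le k\le K}\prod_{j=1}^pf(x_j;\theta_j,\xi_{kj},\lambda_j).
\end{equation}

\section{A compact parameter space}\label{sbox}

The term $\lambda\Q(x,\theta,\xi)$ in (\ref{eq:loss}) need not have a limit when, say, $\theta\to0$ and $\xi\to-\infty$ together. The density is better behaved. Both $\theta$ and $1-\theta$ lie between $\theta(1-\theta)$ and $1$, so
\begin{equation}\label{eq:sandwich}
c\,|x-\xi|\le\lambda\Q(x,\theta,\xi)\le\lambda^+|x-\xi|.
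\end{equation}
Since $e^{-t}\le\min\{1,1/t\}$ for $t\ge0$, with $1/0=\infty$, the left inequality gives
\begin{equation}\label{eq:key}
f(x;\theta,\xi,\lambda)\le c\,e^{-c|x-\xi|}\le\min\left\{c,\ \frac1{|x-\xi|}\right\}.
\end{equation}
Thus the density tends to zero in whichever way its parameters degenerate. This suggests the following definition.

\begin{definition}\label{dbox}
The extended parameter space is
\[
\cSb=[0,1]^p\times([-\infty,\infty]^p)^K\times[0,\lambda^+]^p .
\]
Set $f(x;\theta,\xi,\lambda)=0$ if $\lambda\theta(1-\theta)=0$ or $\xi=\pm\infty$. Define $U$, and with it $V_{n,K}$ and $V_K$, on $\cSb$ by (\ref{eq:lik}), where $-\log0=\infty$.
\end{definition}

The space $\cSb$ is homeomorphic to a closed cube, hence compact and metrizable, and $\cS$ is dense in it. Two properties of the extension are needed.

\begin{proposition}\label{pcont}
For every $\x\in\R^p$, the map $\eta\mapsto U(\eta,\x)$ is continuous from $\cSb$ to $[-p\log\lambda^+,\infty]$.
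\end{proposition}

\begin{proposition}\label{pfree}
Let $\eta\in\cSb\setminus\cS$. For every $\z\in\R^p$ there is an $\eta_{\z}\in\cS$ that has $\z$ among its barycenters and satisfies $U(\eta_{\z},\x)\le U(\eta,\x)$ for all $\x$.
\end{proposition}

See Appendices \ref{proof:pcont} and \ref{proof:pfree} for the proofs.

As a by-product, the minimizers in Section \ref{smethod} exist. By Proposition \ref{pcont} and Fatou's lemma, both objective functions are lower semicontinuous, so they attain their minima on $\cSb$. By Proposition \ref{pfree} these minima are also attained in $\cS$.

\section{Consistency theory}\label{scons}

We now turn to the limit of $T_{n,K}(\tilde\x_n)$ under sampling from a general distribution $P$. For $K$-means there are several alternatives to the proof of \citet{Pollard81}, among them those of \citet{CM88}, \citet{LP20} and \citet{Jaffe22}. Their losses have no estimated skewness or scale, and their results do not include $K$-quantiles clustering. The closest to our argument is \citet[Appendix A]{LP20}, who also pass to a subsequence along which some centers may diverge. They start from the Wasserstein convergence of the underlying distributions, which gives uniform convergence of the quantization error. Wald's method needs neither, because it only bounds the empirical criterion from below near the limit of the subsequence. We write this step out in full and do not invoke any general consistency theorem.

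Convergence is measured as in \citet{HVA19}. For $\eta,\eta'\in\cS$, let $d(\eta,\eta')$ be the largest of the Euclidean distances $\|\btheta-\btheta'\|$ and $\|\blambda-\blambda'\|$ and the Hausdorff distance between the two sets of barycenters. This pseudometric ignores cluster labels and is at most the Euclidean distance between $\eta$ and $\eta'$. We assume:
\begin{description}
\item[A1] $\int\|\x\|\,dP(\x)<\infty$.
\item[A2] $T_K(P)$ is unique apart from the labels: any two minimizers $\eta,\eta'$ of $V_K(\cdot,P)$ over $\cS$ satisfy $d(\eta,\eta')=0$.
\end{description}
A1 is the original moment condition. By (\ref{eq:sandwich}) it makes $U(\eta,\cdot)$ integrable for every $\eta\in\cS$. A2 is only part of the original uniqueness condition, which covers $T_1(P),\ldots,T_{K-1}(P)$ as well. The following statement therefore contains Theorem~1 of \citet{HVA19}.

\begin{theorem}\label{tcons}
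Let $P$ satisfy A1 and A2, and let $\x_1,\x_2,\ldots$ be independent with distribution $P$. With probability one, for every choice of the minimizers $T_{n,K}(\tilde\x_n)$,
\[
d\bigl(T_{n,K}(\tilde\x_n),T_K(P)\bigr)\to0\quad\mbox{and}\quad S_{n,K}\to S_K\qquad(n\to\infty).
\]
\end{theorem}

Appendix \ref{proof:tcons} contains the proof.

\medskip
Theorem~2 of \citet{HVA19} describes the population clusters of a mixture whose components move apart. It is independent of Theorem \ref{tcons}, and we include it because it follows quickly from (\ref{eq:sandwich}). Let $K\ge2$, let $Q_1,\ldots,Q_K$ be distributions on $\R^p$, and let $\pi_1,\ldots,\pi_K$ be positive with sum one. For centers $\brho_{m1},\ldots,\brho_{mK}\in\R^p$, $m=1,2,\ldots$, put $P_m(A)=\sum_k\pi_kQ_k(A-\brho_{mk})$. The assumptions are the original ones:
\begin{description}
\item[A3] $\Delta_m=\min_{k\ne l}\|\brho_{mk}-\brho_{ml}\|\to\infty$ as $m\to\infty$.
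\item[A4] $B_0=\max_k\int\|\y\|\,dQ_k(\y)<\infty$.
\end{description}

\begin{theorem}\label{tlevel}
Assume A3 and A4, and let $\epsilon>0$. For all sufficiently large $m$, the barycenters of any minimizer $T_K(P_m)$ have a labelling such that, for every $k$, $\|\x-\brho_{mk}\|<\epsilon$ implies $\gamma_{T_K(P_m)}(\x)=k$.
\end{theorem}

This is proved in Appendix \ref{proof:tlevel}, with an explicit sufficient size of $\Delta_m$.

\section{Conclusion}\label{sconc}

The consistency of $K$-quantiles clustering comes down to two facts. The asymmetric Laplace density vanishes when its parameters degenerate, and a vanishing term in the maximum (\ref{eq:lik}) can be replaced by any other at no cost. The first fact lets us treat skewness, scale and location together. The second deals with any number of diverging barycenters at once, so that solutions with fewer than $K$ clusters never have to be examined.

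The proof uses little about the data or the estimator. Independence enters only through the limits (\ref{eq:slln}), so by the ergodic theorem the result also holds for stationary ergodic data with marginal distribution $P$. Optimality enters only through the second inequality in (\ref{eq:squeeze}), where an error tending to zero does no harm, so approximate minimizers are consistent too. The bound $\lambda^+$, which is part of the original theorem, is used to keep the loss bounded below. We have not treated the problem without it.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Proposition \ref{pcont}}\label{proof:pcont}

For fixed $x$, the function $f$ is continuous on the relatively open subset $(0,1)\times\R\times(0,\lambda^+]$ of $[0,1]\times[-\infty,\infty]\times[0,\lambda^+]$. On approaching any other point, $c\to0$ or $|\xi|\to\infty$, so $f\to0$ by (\ref{eq:key}). Hence $f$ is continuous everywhere, with values in $[0,\lambda^+]$, and the claim follows from (\ref{eq:lik}). \hfill$\Box$

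\subsection{Proof of Proposition \ref{pfree}}\label{proof:pfree}

If $\lambda_j\theta_j(1-\theta_j)=0$ for some $j$, then $U(\eta,\cdot)=\infty$, and any point of $\cS$ with a barycenter at $\z$ will do. Otherwise at least one barycenter has an infinite coordinate. Replacing every such barycenter by $\z$ gives a point of $\cS$. The products in (\ref{eq:lik}) that change were zero before, so the maximum does not decrease. \hfill$\Box$

\subsection{Proof of Theorem \ref{tcons}}\label{proof:tcons}

We show that every limit point in $\cSb$ of $\eta_n=T_{n,K}(\tilde\x_n)$ is at least as good as $\eta^*=T_K(P)$.

Let $\cB$ be a countable base of nonempty open sets for $\cSb$. For $B\in\cB$ put
\[
g_B(\x)=\inf_{\eta\in B\cap\cS}U(\eta,\x).
\]
This function is measurable, as an infimum of continuous functions. It is integrable by A1, because it lies between $-p\log\lambda^+$ and $U(\eta,\cdot)$ for any $\eta$ in the nonempty set $B\cap\cS$. By the strong law of large numbers, with probability one,
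\begin{equation}\label{eq:slln}
V_{n,K}(\eta^*,\tilde\x_n)\to S_K\qquad\mbox{and}\qquad\frac1n\sum_{i=1}^ng_B(\x_i)\to\int g_B\,dP\quad\mbox{for all }B\in\cB.
\end{equation}
Fix data for which (\ref{eq:slln}) holds. Every subsequence of $(\eta_n)$ has a further subsequence that converges in the compact space $\cSb$. It therefore suffices to prove both assertions along a subsequence with $\eta_n\to\eta\in\cSb$, and $n$ now runs through such a subsequence.

If $\eta\in B\in\cB$, then eventually $\eta_n\in B\cap\cS$, and so
\begin{equation}\label{eq:squeeze}
\frac1n\sum_{i=1}^ng_B(\x_i)\le S_{n,K}\le V_{n,K}(\eta^*,\tilde\x_n).
\end{equation}
Let $n\to\infty$, using (\ref{eq:slln}). Then let $B$ run through a decreasing sequence of neighborhoods of $\eta$ in $\cB$ with diameters tending to zero. By Proposition \ref{pcont}, $g_B$ increases pointwise to $U(\eta,\cdot)$, and monotone convergence yields
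\begin{equation}\label{eq:chain}
V_K(\eta,P)\le\liminf_nS_{n,K}\le\limsup_nS_{n,K}\le S_K.
\end{equation}

If $\eta\notin\cS$, take a point $\z$ that is not a barycenter of $\eta^*$. By Proposition \ref{pfree} and (\ref{eq:chain}), $\eta_{\z}$ minimizes $V_K(\cdot,P)$ over $\cS$, although $d(\eta_{\z},\eta^*)>0$. This contradicts A2. Hence $\eta\in\cS$, so $V_K(\eta,P)\ge S_K$ and equality holds throughout (\ref{eq:chain}). Thus $S_{n,K}\to S_K$ and $\eta$ is a minimizer. By A2, $d(\eta_n,\eta^*)=d(\eta_n,\eta)\to0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{tlevel}}\label{proof:tlevel}

We show that each center $\brho_{ml}$ has a barycenter within a distance that does not depend on $m$.

Write $T_K(P_m)=(\btheta,\tilde\bxi,\blambda)$, $c_j=\lambda_j\theta_j(1-\theta_j)$ and $D_k(\x)=\sum_j\lambda_j\Q(x_j,\theta_j,\xi_{kj})$. Define the constants
\[
b=\lambda^+\sqrt p,\qquad M=bB_0+p\log4,\qquad a=\lambda^+e^{-M},\qquad R=B_0+\frac{M}{a\min_l\pi_l}.
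\]
The competitor with barycenters $\brho_{m1},\ldots,\brho_{mK}$, all skewness parameters $1/2$ and all scale parameters $\lambda^+$ has objective value at most $bB_0-p\log(\lambda^+/4)$. By optimality,
\[
\int\min_kD_k\,dP_m+\sum_{j=1}^p\log\frac{\lambda^+}{c_j}\le M.
\]
All $p+1$ terms on the left are nonnegative, so each is at most $M$. In particular $c_j\ge a$, and (\ref{eq:sandwich}) gives
\begin{equation}\label{eq:equiv}
a\|\x-\bxi_k\|\le D_k(\x)\le b\|\x-\bxi_k\|.
\end{equation}
Hence $\min_k\|\brho_{ml}-\bxi_k\|\le\|\y\|+a^{-1}\min_kD_k(\brho_{ml}+\y)$ for all $\y$. Integrating with respect to $Q_l$, we obtain
\[
\min_k\|\brho_{ml}-\bxi_k\|\le B_0+\frac1{a\pi_l}\int\min_kD_k\,dP_m\le R,\qquad l=1,\ldots,K.
\]

By A3, $\Delta_m>(1+b/a)(R+\epsilon)$ for large $m$. Since $b\ge a$, we then have $\Delta_m>2R$, so no barycenter is within distance $R$ of two centers. The $K$ barycenters can therefore be labelled so that $\|\bxi_k-\brho_{mk}\|\le R$ for all $k$. If $\|\x-\brho_{mk}\|<\epsilon$ and $l\ne k$, then (\ref{eq:equiv}) gives
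\[
D_k(\x)\le b(R+\epsilon)<a(\Delta_m-R-\epsilon)\le D_l(\x),
\]
so $\x$ is assigned to cluster $k$. \hfill$\Box$

\end{document}
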